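# Latent Variable Regression Without the Measurement Model: Three Plausible Values Suffice for Root-N Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Regressions among latent variables (LVs) are often estimated from files that contain scores but no item responses. Regression on scores is biased, and the available general corrections require the measurement model. We show that this requirement can be dropped when the scores are plausible values (PVs), that is, posterior draws. The measurement model may be arbitrary and unknown to the analyst, the constructs may be scored separately, and the scoring priors may be wrong. Under moment conditions, three PVs per construct give a $\sqrt n$-consistent, asymptotically normal estimator of any structural model that is regularly identified by the association among the tests. Two PVs suffice when the priors match the marginal distributions of the LVs. Neither number can be lowered, and no fixed number of posterior moments can replace the draws. When the marginal distributions are known, or a completeness condition holds, the asymptotic covariance matrix approaches that of item-level maximum likelihood as PVs are added. Parameters that do not affect the association can require order $\log n$ PVs, and this order suffices for bounded density ratios.

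*Keywords:* latent variable models, plausible values, factor score regression, item response theory, secondary analysis, U-statistics

## Introduction

Much research on psychological constructs is carried out by people who never see the test. One organization calibrates an instrument and releases scores, and other researchers use those scores to study how the constructs are related. Their hypotheses concern latent variables (LVs), and substituting scores for LVs generally gives inconsistent estimates (Skrondal & Laake, 2001; Jacob & Rothstein, 2016).

Liu et al. (2026) proposed a general remedy. They simulate from the full LV model to learn how a naive factor score regression depends on the structural parameters, and then invert that dependence. The estimator is $\sqrt n$-consistent, and it performed about as well as maximum likelihood (ML) in their experiments. One of their motivations is that public files may contain only scores. Yet their correction must generate item responses, so it needs the measurement model and its parameters. An analyst who holds only a score file has neither.

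This paper asks whether a general correction is possible from the score file itself. We consider plausible values (PVs), which are draws from each respondent's posterior distribution and are the standard release format in large-scale assessment (Mislevy, 1991). Ordinary PV analyses are biased when the scoring prior omits a relationship that the analyst studies. This is an instance of what Meng (1994) called uncongenial imputation. It arises, for example, whenever correlated constructs are scored separately. Reweighting the draws removes the bias only as their number tends to infinity.

We show that a fixed number of draws removes it exactly, with no knowledge of the measurement model. Our main results concern structural models that are identified by the association among the tests. Three PVs give identification and $\sqrt n$-consistency even under wrong priors, and two suffice under correct marginal priors (Theorems 1 and 2). Both numbers are minimal (Proposition 2). Under a further condition, additional PVs recover the efficiency of item-level ML (Theorem 3). When the association is uninformative, the required number can rise to order $\log n$ (Theorem 4).

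The next section sets up the problem, reviews earlier methods, and proves identification and consistency. We then describe the computation and establish efficiency. Three analytical studies verify the assumptions in standard models and show what cannot be improved. Limitations are discussed last.

## Statistical Framework of Estimation From Released Scores

### Latent Variable Models and Plausible Values

Each of $n$ independent respondents has LVs $\eta=(\eta_1,\dots,\eta_d)$, where $d\ge2$ and each $\eta_k$ may be a vector. Given $\eta$, the response vectors $Y_1,\dots,Y_d$ of the $d$ tests are independent, with $Y_k\sim K_k(\cdot\mid\eta_k)$. The measurement model $K=(K_1,\dots,K_d)$ is an arbitrary collection of Markov kernels. An observed variable is the special case $Y_k=\eta_k$.

The score provider knows $K$, chooses priors $g_k$, and forms the posteriors $\pi_k(\cdot\mid Y_k)$. For each construct it releases a record $O_k=(X_{k1},\dots,X_{kM})$ of $M$ independent posterior draws. The analyst observes these records and knows the priors, but knows nothing about $K$.

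The structural model is a family of densities $\omega_\theta(\eta)>0$, $\theta\in\Theta$, with respect to $g=g_1\otimes\cdots\otimes g_d$. For $A\subseteq[d]=\{1,\dots,d\}$, let $\omega_{A,\theta}$ be the marginal density of $\eta_A$. We write $-k$ for $[d]\setminus\{k\}$. The priors are *correct* if $\omega_{k,\theta}\equiv1$ for all $k$ and $\theta$. Even correct priors ignore all dependence among the constructs.

Let $\mathbb E$ denote expectation under the true value $\theta^*$. A missing subscript $\theta$ means $\theta^*$. Let $R$ be the joint law of LVs, responses, and draws when $\eta\sim g$. Under $R$ the constructs are independent and each draw $X_{kj}$ has law $g_k$. The law under $\theta$ has density $\omega_\theta(\eta)$ with respect to $R$.

Write $\pi_A(w)$ for the integral of $w$ against the product of the posteriors in $A$. Relative to $R$, the responses $Y_A$ have density
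$$p_{A,\theta}=\mathbb E_R[\omega_\theta(\eta)\mid Y_A]=\pi_A(\omega_{A,\theta}).$$
The *association ratio*
$$r_{A,\theta}=p_{A,\theta}\Big/\prod_{k\in A}p_{k,\theta}$$
compares the joint law of the responses with the product of its marginals. It does not depend on the priors.

### Existing Methods for Released Scores

For linear measurement models, reliabilities suffice to correct covariances (Croon, 2002), and reliability can be estimated from PVs (see Adams, 2005). In latent class analysis, misclassification rates can be computed from the full posterior probabilities under a correct prior (Bolck et al., 2004; Vermunt, 2010). Simulated moments and indirect inference cover general models (McFadden, 1989; Gouriéroux et al., 1993; Liu et al., 2026), but they require a simulator of the measurement process.

For general PVs, Marsman et al. (2016) studied how the effect of a wrong prior fades as the test lengthens. Schofield et al. (2015) analyzed the bias from using PVs as predictors and worked with an item-level model. Importance reweighting (Meng, 1994; Hogg et al., 2010) uses only the draws and the prior. As in other simulated likelihood methods, its bias is generally of order $1/M$, so centered inference needs $M/\sqrt n\to\infty$ (Lee, 1995).

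Three measurements also appear in identification theorems for mixtures (Hu & Schennach, 2008; Allman et al., 2009). PVs, however, are independent given the responses rather than given the LV. Applied to PVs, those theorems recover the individual posteriors under a linear independence assumption. Our method makes no such assumption and recovers no posterior.

### A General Bias-Correction Strategy

A two-group example conveys the idea. Suppose one LV has densities $\omega_0$ and $\omega_1$ in two groups, relative to a common prior. Responses in group 0 then have density $\pi(\omega_0)$. Weight each member of group 0 by $\omega_1(X)$, where $X$ is one PV. The weighted density is $\pi(\omega_0)\pi(\omega_1)$, which is symmetric in the groups. Weighting group 1 by $\omega_0(X)$ must therefore give the same weighted distribution of the remaining PVs, whatever the test. The cancellation is related to bridge sampling (Meng & Wong, 1996) and the exchange algorithm (Murray et al., 2006).

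In general, use the first $L=\lfloor M/2\rfloor$ draws of each construct to form weights
$$W_{A,\theta}=\frac1L\sum_{j=1}^L\omega_{A,\theta}\big((X_{kj})_{k\in A}\big),$$
and call the other draws $Z_k$. Let $\mathbb E^\otimes$ denote expectation when the records $O_k$ are taken from different respondents. For $|A|\ge2$ and bounded $\psi$, define
$$G_A(\theta;\psi)=\mathbb E\Big[\psi(Z_A)\prod_{k\in A}W_{k,\theta}\Big]-\mathbb E^\otimes\big[\psi(Z_A)W_{A,\theta}\big].\tag{1}$$
This quantity depends only on $\theta$ and the law of the released data. With correct priors, the second term is the model-implied mean of the statistic $\psi$. It plays the role of the function that Liu et al. obtain by simulation.

One integrability notion is used throughout. Call $w(\eta)$ *tame* if, for each $k$, the marginal $|w|_k=\int|w|\,dg_{-k}$ lies in $L^{4d}(g_k)$. For a density this holds, in particular, when each marginal is bounded by a multiple of its prior. Suppose that $w$ is tame and that $h_1,\dots,h_N\in L^{4d}(R)$ each involve the variables of a single construct. Then
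$$\mathbb E_R|w\,h_1\cdots h_N|<\infty\qquad\text{for }N\le4d-1.\tag{2}$$
Indeed, Hölder's inequality bounds the left side by $\prod_i(\mathbb E_R|w||h_i|^N)^{1/N}$. If $h_i$ involves construct $k$, then $\mathbb E_R|w||h_i|^N=\mathbb E_R|w|_k|h_i|^N$, which is finite by Hölder's inequality again.

**Lemma 1.** *If $\omega_{\theta^*}$ and $\omega_\theta$ are tame, then $G_A(\theta;\psi)=\mathbb E_R[\psi(Z_A)\Delta_{A,\theta}]$, where*
$$\Delta_{A,\theta}=p_A\prod_{k\in A}p_{k,\theta}-p_{A,\theta}\prod_{k\in A}p_k=(r_A-r_{A,\theta})\prod_{k\in A}p_kp_{k,\theta}.\tag{3}$$
*In particular, $G_A(\theta^*;\psi)=0$ for every measurement model.*

*Proof.* Given the responses, all draws are independent. The two weights in Equation 1 are thus conditionally independent of $Z_A$, with conditional means $\prod_kp_{k,\theta}$ and $p_{A,\theta}$. The responses have density $p_A$ under $\mathbb E$ and $\prod_kp_k$ under $\mathbb E^\otimes$. Both terms are integrable by Equation 2. ∎

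The function $\Delta_{A,\theta}$ is quadratic in each posterior. The next lemma shows that two further draws can therefore detect it.

**Lemma 2.** *Let $\Delta=\sum_i\pi_A(w_i)\prod_{k\in A}\pi_k(h_{ik})$ be a finite sum, with $w_i(\eta_A)$ tame and $h_{ik}\in L^{4d}(g_k)$. Suppose that $\mathbb E_R[\psi(Z_A)\Delta]=0$ for all bounded $\psi$. If each $Z_k$ contains two draws, then $\Delta=0$ almost surely. If all $h_{ik}=1$, one draw is enough.*

*Proof.* By assumption, $\mathbb E_R[\Delta\prod_kb_k]=0$ when each $b_k$ is a bounded function of $Z_k$. We extend this, one construct at a time, to bounded functions of $Y_k$. Fix $k$, and fix $b_l$ for $l\ne k$ of the types allowed so far. Independence under $R$ gives
$$\Delta_k:=\mathbb E_R\Big[\Delta\prod_{l\ne k}b_l\;\Big|\;Y_k\Big]=\sum_i\pi_k(a_i)\pi_k(h_{ik}),$$
where
$$a_i=\int w_i\prod_{l\ne k}c_{il}\,dg_{-k},\qquad c_{il}=\mathbb E_R[b_l\,\pi_l(h_{il})\mid\eta_l]\in L^{4d}(g_l).$$
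By Jensen's inequality and Equation 2,
$$\int a_i^4\,dg_k\le\int|w_i|\,|w_i|_k^3\prod_{l\ne k}c_{il}^4\,dg<\infty.$$
Take two draws $X,X'$ from $Z_k$ and put $\delta=\sum_ia_i(X)h_{ik}(X')$. Then $\delta\in L^2(R)$ and $\mathbb E_R[\delta\mid Y_k]=\Delta_k$. When all $h_{ik}=1$, $\delta$ involves only $X$.

By the induction hypothesis, $\Delta_k$ is orthogonal to every bounded function of $Z_k$, and hence to $\delta$. Thus $\mathbb E_R\Delta_k^2=\mathbb E_R[\Delta_k\delta]=0$, and $b_k$ may be any bounded function of $Y_k$. At the end, $\Delta$ is orthogonal to all bounded product functions of the responses, so it vanishes. ∎

The following condition ensures that the association ratios determine the whole response distribution.

**Condition C.** For each $k$, at least one of the following holds:

1. The marginal law of $\eta_k$ does not depend on $\theta$.
2. The other tests are complete for $\eta_k$: for integrable $a$, $\mathbb E[a(\eta_k)\mid Y_{-k}]=0$ implies $a=0$.

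**Theorem 1.** *Let $\Theta$ be any index set, possibly infinite-dimensional, with every $\omega_\theta$ tame. Let $M\ge3$, or let $M\ge2$ if the priors are correct. Suppose that $(\theta^*,K)$ and $(\theta,K')$ give the same law of the released data. Then, with both sides computed under $K$,*
$$r_{A,\theta}=r_{A,\theta^*}\qquad\text{for all }A.$$
*Under Condition C, $\theta$ and $\theta^*$ also give the same law of the item responses under $K$. The PVs then identify every structural feature that is identified from the item responses with $K$ known.*

*Proof.* Lemma 1 applied to $(\theta,K')$ shows that $G_A(\theta;\psi)=0$ for all $\psi$. Equation 3 and Lemma 2, applied to $(\theta^*,K)$, give the first claim.

For the second, it suffices to prove that $u=p_{k,\theta}/p_k$ equals 1 for every $k$. This is immediate if the marginal law of $\eta_k$ is fixed. Otherwise, integrate over $Y_k$ under $R$:
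$$\mathbb E[u\mid Y_{-k}]=\mathbb E_R\Big[\frac{r_{[d]}}{r_{-k}}\,p_{k,\theta}\;\Big|\;Y_{-k}\Big]=\mathbb E_R\Big[\frac{p_{[d],\theta}}{p_{-k,\theta}}\;\Big|\;Y_{-k}\Big]=1.\tag{4}$$
Completeness gives $\mathbb E[u\mid\eta_k]=1$. This conditional expectation depends only on $K_k$, so $\mathbb E_\theta u=1$. Hence $\mathbb Eu^2=\mathbb E_\theta u=1=(\mathbb Eu)^2$, and $u=1$. ∎

*Remark 1.* With correct priors, Lemma 1 rests on the familiar fact that $(X_{k1},Y_k)$ has the law of $(\eta_k,Y_k)$ (e.g., Geweke, 2004). With wrong priors that fact fails. Equation 1 compensates by introducing the same unknown factor $\prod_kp_k$ into both terms.

*Remark 2.* If the priors depend on background variables $B$, Lemma 1 holds conditionally on $B$. For discrete $B$, records are recombined within strata. With one latent construct and observed variables $V$, no recombination is needed. If $f$ denotes the true conditional densities, the same calculation gives, subject to integrability,
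$$\mathbb E\left[\frac{\psi(Z,V,B)f(X\mid B)-\int\psi(Z,v,B)f(X,v\mid B)\,dv}{g(X\mid B)}\right]=0.$$
This is an exact estimating equation for the classical case of variables omitted from the provider's conditioning model.

### Root-N Consistency

Enumerate as $(A_j,\psi_j)$, $j\ge1$, all pairs in which $|A_j|\ge2$ and $\psi_j$ indicates a rectangle for $Z_{A_j}$ with rational or infinite endpoints. Let $G_{nj}(\theta)$ be the sample version of Equation 1. Its first term averages over respondents. Its second term averages over all assignments of distinct respondents to the constructs in $A_j$. For any sequence $J_n\to\infty$, define
$$\hat\theta\in\arg\min_{\theta\in\Theta}\sum_{j\le J_n}2^{-j}G_{nj}(\theta)^2.\tag{5}$$

Let $s^c=\nabla\log\omega_{\theta^*}(\eta)$, $s_A=\mathbb E[s^c\mid Y_A]=\nabla\log p_A$, and $s=s_{[d]}$. The item-level Fisher information with $K$ known is $\mathcal I=\mathbb E[ss^\top]$. We make three assumptions.

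- **(A1)** The set $\Theta\subset\mathbb R^q$ is compact and $\theta^*$ is interior. The density $\omega_\theta$ is continuously differentiable in $\theta$, and $F=\sup_\Theta(\omega_\theta+|\nabla\omega_\theta|)$ is tame.
- **(A2)** $\mathbb E|s^c|^2<\infty$, and $\mathbb E[\omega_S(\eta_S)^{1/(|S|-1)}]<\infty$ for all $|S|\ge2$.
- **(A3)** If $r_{A,\theta}=r_{A,\theta^*}$ for all $A$, then $\theta=\theta^*$. If $v^\top\nabla r_{A,\theta^*}=0$ for all $A$, then $v=0$.

Only A3 involves the measurement model.

**Theorem 2.** *Assume A1–A3. Let $M\ge3$, or let $M\ge2$ if the priors are correct. Then $\sqrt n(\hat\theta-\theta^*)$ converges in law to a centered normal vector. Under Condition C, A3 holds whenever the item responses identify $\theta^*$ with $K$ known and $\mathcal I$ is nonsingular.*

*Proof.* **Step 1: linearization.** Fix $A$ and $|\psi|\le1$, and put $h=\psi(Z_A)W_A$ and $\mu=\mathbb E^\otimes h$. Define
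$$\xi=\psi(Z_A)\prod_{k\in A}W_k-\mu-\sum_{k\in A}\big(\mathbb E^\otimes[h\mid O_k]-\mu\big).\tag{6}$$
By Lemma 1, $\mathbb E\xi=0$. The kernel $h$ may have infinite variance, so we bound its projections separately.

One draw has density $t_k(x)=\mathbb E_R[\omega_k(\eta_k)\mid X_{k1}=x]$ with respect to $g_k$, and $t_k\in L^{4d}(g_k)$. For nonempty $S\subseteq A$, the quantity $|\mathbb E^\otimes[h\mid O_S]|$ is at most the average over the first $L$ draws of
$$\beta_S=\int\omega_A\prod_{l\in A\setminus S}t_l\,dg_{A\setminus S}.$$
For $\alpha\ge1$, Jensen's inequality gives
$$\mathbb E^\otimes\big|\mathbb E^\otimes[h\mid O_S]\big|^\alpha\le\int\beta_S^\alpha\prod_{k\in S}t_k\,dg_S\le\mathbb E\Big[\omega_S(\eta_S)^{\alpha-1}\prod_{l\in A}\big(1+t_l(\eta_l)\big)^\alpha\Big].\tag{7}$$
For $|S|=1$ and $\alpha=2$, this is finite by Equation 2. So is $\mathbb E\prod_kW_k^2$. Thus $\mathbb E\xi^2$ is bounded uniformly in $\psi$. For $\nu=|S|\ge2$, take $\alpha=(2\nu-1)/(2\nu-2)$. Then $2(\alpha-1)=1/(\nu-1)$ and $2\alpha\le3$, so Equation 7 is finite by the Cauchy–Schwarz inequality, A2, and Equation 2.

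Write the Hoeffding decomposition as $h=\sum_Sh_S$, where $h_S$ has mean zero in each argument. The average of $h_S$ over distinct respondents is a convex combination of averages whose $\nu$ indices range over disjoint groups of size $\lfloor n/\nu\rfloor$. For independent centered variables and $1\le\alpha\le2$,
$$\mathbb E\Big|\sum_iU_i\Big|^\alpha\le2\sum_i\mathbb E|U_i|^\alpha$$
(von Bahr & Esseen, 1965). Apply this once for each group. For $\nu\ge2$, the average of $h_S$ has $L^\alpha$ norm
$$O\big(n^{-\nu(1-1/\alpha)}\big)=O\big(n^{-\nu/(2\nu-1)}\big)=o(n^{-1/2}).$$
Writing $\xi_{ij}$ for Equation 6 evaluated at $\psi_j$ and respondent $i$, we obtain
$$\sup_j\mathbb E\Big|\sqrt n\,G_{nj}(\theta^*)-n^{-1/2}\sum_i\xi_{ij}\Big|\to0.\tag{8}$$

**Step 2: consistency.** By A1 and Equation 2, the summands of $G_{nj}$ and $\nabla G_{nj}$ are continuous in $\theta$ and have integrable envelopes that do not depend on $\psi_j$. Apply the law of large numbers for U-statistics to their suprema and infima over a finite cover by small balls. It follows that $G_{nj}$ converges uniformly on $\Theta$ and $\nabla G_{nj}$ converges uniformly near $\theta^*$. All these functions share a bound that is $O_p(1)$.

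The criterion in Equation 5 therefore converges uniformly to the continuous function $\sum_j2^{-j}G_{A_j}(\theta;\psi_j)^2$. Rectangles determine finite signed measures. By Lemmas 1 and 2 and A3, the limit vanishes only at $\theta^*$, so $\hat\theta$ is consistent.

**Step 3: normality.** Let $\Gamma_j=\nabla G_{A_j}(\theta^*;\psi_j)$. Suppose that $v^\top\Gamma_j=0$ for all $j$. Differentiating the first expression in Equation 3 shows that $v^\top\nabla\Delta_{A,\theta^*}$ has the form required in Lemma 2, so it vanishes. By the second expression it equals $-(v^\top\nabla r_A)\prod_kp_k^2$. Assumption A3 gives $v=0$. Hence $\Lambda=\sum_j2^{-j}\Gamma_j\Gamma_j^\top$ is nonsingular.

With probability tending to one, $\sum_{j\le J_n}2^{-j}\nabla G_{nj}(\hat\theta)G_{nj}(\hat\theta)=0$. Expand the last factor around $\theta^*$. Step 2 and Equation 8 give
$$\sqrt n(\hat\theta-\theta^*)=-\Lambda^{-1}n^{-1/2}\sum_i\sum_j2^{-j}\Gamma_j\xi_{ij}+o_p(1),$$
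and the central limit theorem applies.

**Step 4: Condition C.** The first part of A3 follows from the proof of Theorem 1. For the second, suppose that all $v^\top\nabla r_A$ vanish. Then $v^\top s_A=\sum_{k\in A}v^\top s_k$ for all $A$. In particular, $v^\top s=v^\top s_k+v^\top s_{-k}$, so $\mathbb E[v^\top s_k\mid Y_{-k}]=0$.

If the marginal law of $\eta_k$ is fixed, then $s_k=0$. Otherwise completeness gives $\mathbb E[v^\top s_k\mid\eta]=0$, and therefore $\mathbb E(v^\top s_k)^2=\mathbb E[(v^\top s_k)(v^\top s^c)]=0$. Thus $v^\top s=0$, which forces $v=0$. ∎

*Remark 3.* Steps 1–3 apply to any collection of subsets $A$ for which A3 holds. Pairs suffice for the normal models of Study 1, and each $G_{nj}$ is then a sum of $O(n^2)$ terms.

## Algorithms

### Point Estimation

The weights $2^{-j}$ ensure consistency but take no account of precision. Algorithm 1 adds a generalized method of moments step (Hansen, 1982). It never evaluates a response function or simulates a response.

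**Algorithm 1.** *Input: the PVs, the priors, the structural model, and a number $J$ of equations.*

1. Compute $\hat\theta$ from Equation 5.
2. Let $G_n=(G_{n1},\dots,G_{nJ})^\top$, and let $\hat\Gamma$ be its $J\times q$ Jacobian at $\hat\theta$.
3. For each $i$, $j\le J$, and $k\in A_j$, let $\hat b_{ijk}$ be the average of $\psi_j\min(W_{A_j,\hat\theta},\log n)$ over assignments in which respondent $i$ supplies construct $k$.
4. Let $\hat\Omega$ be the sample covariance matrix, over respondents $i$, of the vectors with entries $\psi_j\prod_{k\in A_j}W_{k,\hat\theta}-\sum_{k\in A_j}\hat b_{ijk}$.
5. Put $\hat H=(\hat\Omega+J^{-1}I)^{-1}$ and $\hat C=(\hat\Gamma^\top\hat H\hat\Gamma)^{-1}\hat\Gamma^\top\hat H$.
6. Return $\hat\theta_J=\hat\theta-\hat CG_n(\hat\theta)$ and $\hat V=\hat C\hat\Omega\hat C^\top$.

### Asymptotic Covariance Matrix

The next theorem justifies the standard errors and compares the estimator with item-level ML when $K$ is known.

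**Theorem 3.** *Under the assumptions of Theorem 2, for every sufficiently large fixed $J$,*
$$\sqrt n(\hat\theta_J-\theta^*)\xrightarrow{d}\mathsf N(0,V_{M,J}),\qquad\hat V\xrightarrow{p}V_{M,J}.$$
*If Condition C also holds, then*
$$\lim_{M\to\infty}\limsup_{J\to\infty}\big\|V_{M,J}-\mathcal I^{-1}\big\|=0.$$

*Proof.* **Step 1: fixed $M$ and $J$.** Let $\Gamma$ have rows $\Gamma_j^\top$, $j\le J$. It has rank $q$ for large $J$, and $\hat\Gamma\to\Gamma$ in probability. Let $\Omega$ be the covariance matrix of $(\xi_{i1},\dots,\xi_{iJ})$.

The first term in line 4 is continuous in $\theta$ and has a square-integrable envelope. In $\hat b_{ijk}$, replacing $\hat\theta$ by $\theta^*$ produces differences that are at most $\log n$ and have mean absolute value $O_p(n^{-1/2})$. Their mean square therefore tends to zero. The resulting average differs from its conditional mean given respondent $i$ by $O((\log n)^2/n)$ in mean square. That conditional mean tends to $\mathbb E^\otimes[h\mid O_k]$ in $L^2$, by Equation 7 and dominated convergence.

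Thus $\hat\Omega\to\Omega$, and $\hat C$ tends to a matrix $C$ with $C\Gamma=I$. A Taylor expansion gives
$$\sqrt n(\hat\theta_J-\theta^*)=-C\sqrt n\,G_n(\theta^*)+o_p(1).$$
The first two claims follow with $V_{M,J}=C\Omega C^\top$. By the Gauss–Markov theorem,
$$V_{M,J}\preceq C_0\Omega C_0^\top+J^{-1}C_0C_0^\top\qquad\text{whenever }C_0\Gamma=I.\tag{9}$$

**Step 2: many draws.** Replace each $Y_k$ by its posterior. This is a sufficient statistic, so the released data, the scores, and Condition C are unchanged. Extend $Z_k$ to an infinite sequence of draws, separate from those used in the weights, and let $\mathcal G_k$ be the $\sigma$-field it generates. The posterior is $\mathcal G_k$-measurable by the strong law. For $\phi\in L^2(\mathcal G_A)$, define the bounded operator
$$D_A\phi=\phi-\mathbb E\phi-\sum_{k\in A}\big(\mathbb E[\phi\mid\mathcal G_k]-\mathbb E\phi\big).$$

Fix a bounded $\psi$ involving finitely many draws, and put $\phi_\psi=\psi\prod_{k\in A}p_k$. Bayes' formula gives
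$$\mathbb E^\otimes[\psi\,p_A\mid\mathcal G_k]=\mathbb E_R\Big[\psi\,p_A\prod_{l\in A\setminus\{k\}}p_l\;\Big|\;\mathcal G_k\Big]=\mathbb E[\phi_\psi\mid\mathcal G_k].$$
Consequently, $\mathbb E[\xi\mid\mathcal G_{[d]}]=D_A\phi_\psi$.

Both $W_k$ and $\mathbb E^\otimes[h\mid O_k]$ are averages of $L$ conditionally independent, identically distributed terms. These terms lie in $L^{2d}$ and $L^2$, respectively. The conditional law of large numbers and Hölder's inequality give
$$\xi\to D_A\phi_\psi\quad\text{in }L^2\text{ as }M\to\infty.\tag{10}$$
Differentiating Equation 3 and using the self-adjointness of $D_A$, we also have
$$\nabla G_A(\theta^*;\psi)=-\mathbb E[\phi_\psi D_As_A]=-\mathbb E[(D_A\phi_\psi)s]=-\mathbb E[\xi s].\tag{11}$$
Since $C\Gamma=I$, Equation 11 and the Cauchy–Schwarz inequality imply $V_{M,J}\succeq\mathcal I^{-1}$.

**Step 3: approximating the score.** Let $\mathcal H$ be the closed linear span of the functions $D_A\phi_\psi$ with $\psi$ a rectangle indicator. Because $\prod_kp_k$ is positive and square-integrable, the $\phi_\psi$ span a dense subspace of $L^2(\mathcal G_A)$. Hence $\mathcal H$ contains the range of every $D_A$. In particular, it contains the coordinates of $s-\sum_ks_k=D_{[d]}s$.

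It remains to treat $s_k$, which is zero if the marginal law of $\eta_k$ is fixed. Otherwise note that, for centered $\phi\in L^2(\mathcal G_{-k})$,
$$\mathbb E[\phi\mid\mathcal G_k]=D_{-k}\phi-D_{[d]}\phi\in\mathcal H,$$
where $D_A=0$ for a singleton $A$. Let a centered $u\in L^2(\mathcal G_k)$ be orthogonal to all these functions. Then $\mathbb E[u\mid\mathcal G_{-k}]=0$. Completeness gives $\mathbb E[u\mid\eta]=0$, so $\mathbb E[us_k]=\mathbb E[us^c]=0$. The coordinates of $s_k$, and thus those of $s$, belong to $\mathcal H$.

Given $\varepsilon>0$, Equation 10 now provides a finite matrix combination of the $\xi_{ij}$ within $\varepsilon$ of $-\mathcal I^{-1}s$ in $L^2$, for all large $M$. By Equation 11, its coefficient matrix $C_1$ satisfies $C_1\Gamma=I+O(\varepsilon)$. Use $C_0=(C_1\Gamma)^{-1}C_1$ in Equation 9 and let $J\to\infty$. The upper bound becomes $\mathcal I^{-1}+O(\varepsilon)$, which matches the lower bound as $\varepsilon\to0$. ∎

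## Analytical Studies

### Study 1: Normal Latent Variables With Continuous or Dichotomous Items

Let the constructs be scalar, with $\eta\sim\mathsf N(\mu,\Sigma)$ and priors $\mathsf N(0,\tau_k^2)$. Suppose that each test has a likelihood proportional to $\exp\{\eta_kT_k(y_k)-\kappa_k(\eta_k)\}$, where $T_k$ is not concentrated on two points. This includes linear-normal factor models and two-parameter logistic tests with at least two items of nonzero slope. These are the measurement models in the first and third simulations of Liu et al. (2026). The analyst need not know this form.

**Proposition 1.** *Let $\theta=(\mu,\Sigma)$ range over a compact set on which $\Sigma\succ0$ and $\Sigma_{kk}<4d\tau_k^2/(4d-1)$. Suppose that $\theta^*$ is interior, $\Sigma^*_{kk}\le\tau_k^2$, and each LV is correlated with at least one other. Then A1–A3 hold, so three PVs estimate all means, variances, and latent regression coefficients at rate $\sqrt n$.*

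*If instead the LVs are known to be standardized, $\tau_k=1$, and $\theta$ consists of the correlations, then A1–A3 and Condition C hold even when correlations are zero. Two PVs then suffice, and the efficiency conclusion of Theorem 3 applies.*

*Proof.* Rescale so that $\tau_k=1$. The ratio of a normal density to the standard normal density is in $L^p(g)$ exactly when the largest eigenvalue of its covariance matrix is below $p/(p-1)$. Near any $\theta$, the normal density and its gradient are bounded by a multiple of a normal density with slightly inflated covariance. A finite cover gives A1. For A2, take $p=|S|/(|S|-1)$ and note that $\lambda_{\max}(\Sigma_S^*)<\operatorname{tr}\Sigma_S^*\le|S|$.

For A3 we use the variation-diminishing property (Karlin, 1968). If a nonzero signed measure on $\mathbb R$ changes sign at most twice, its Laplace transform has at most two zeros where it converges absolutely.

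Suppose that the pairwise association ratios agree at $\theta$ and $\theta^*$. Fix $k$ and choose $l$ with $\Sigma^*_{kl}\ne0$. Put $\delta=\omega_{k,\theta}/\omega_k-1$ and $u=\mathbb E[\delta(\eta_k)\mid Y_k]$. Equation 4 for the pair $\{k,l\}$ gives $\mathbb E[u\mid Y_l]=0$. If $\delta\not\equiv0$, it changes sign at most twice, because $\log(1+\delta)$ is quadratic. Consider in turn
$$u,\qquad\mathbb E[u\mid\eta_k],\qquad\mathbb E[u\mid\eta_l],\qquad\mathbb E[u\mid Y_l]$$
as functions of $T_k$, $\eta_k$, $\eta_l$, and $T_l$. Up to a positive factor, each is the Laplace transform of its predecessor times a positive measure. The first converges everywhere because of the normal tails. The next two converge almost everywhere by integrability, and hence everywhere, since the region of convergence is an interval.

Each function therefore has at most two zeros. None vanishes almost surely, because none of the four variables is concentrated on two points. This contradicts $\mathbb E[u\mid Y_l]=0$. Hence all means and variances agree, and so do all pairwise response distributions.

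The function $B_k(x)=\mathbb E[\arctan T_k\mid\eta_k=x]$ is bounded and strictly increasing. By Plackett's (1954) identity, the derivative of $\mathbb E[B_k(\eta_k)B_l(\eta_l)]$ with respect to $\Sigma_{kl}$ is $\iint f_{kl}\,dB_k\,dB_l>0$, where $f_{kl}$ is the bivariate normal density. The covariances therefore agree as well.

For the derivative condition, $v^\top\nabla r_{\{k,l\}}=0$ gives $\mathbb E[v^\top s_k\mid Y_l]=0$. Repeat the argument with the quadratic $\delta=v^\top\nabla\log\omega_k$. The mean and variance components of $v$ vanish, and the positive derivative above eliminates the rest. In the standardized case the marginals are fixed, so only the covariance step is needed. ∎

### Study 2: Releases That Are Too Small

**Proposition 2.** *In each of the following cases there is a structural model satisfying A1–A3 whose latent regression slope is not identified from the released data when $K$ is unknown:*

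*(a) the priors are correct and one PV is released;*

*(b) a prior is wrong and two PVs are released;*

*(c) the priors are correct and the first $N$ posterior moments are released, for any fixed $N$.*

*Proof.* (a) Let the LVs be standard bivariate normal with correlation $\rho\neq0$. Let $Y_k=\sqrt\lambda\,\eta_k+\sqrt{1-\lambda}\,e_k$ with standard normal errors. The two released values are standard bivariate normal with correlation $\lambda^2\rho$, which does not determine $\rho$.

(b) Give $\eta_1\in\{-1,0,1\}$ the prior $(1/4,1/2,1/4)$. Let $\eta_2=\pm1$ be observed exactly and have a uniform prior. With $\chi(x)=2x^2-1$, put
$$\omega_\theta=1+\eta_1\eta_2/4+\theta\chi(\eta_1),\qquad\theta\in[1/8,3/8].$$
The slope of $\eta_2$ on $\eta_1$ is $1/\{4(1+\theta)\}$.

Let $m$ be the law of independent centered variables $U\in\{-1/4,1/4\}$ and $V\in\{-b,c\}$, where $0<b,c<1/2$. Define a test with response $(U,V)$ by
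$$K_1(u,v\mid x)=m(u,v)\{1+ux+v\chi(x)\}.$$
The expression in braces is the posterior density relative to the prior. The association ratio is $1+U\eta_2/\{8(1+\theta V)\}$, so A3 holds. Assumptions A1 and A2 hold because the spaces are finite.

Relative to the priors, $\eta_2$ and two PVs $x,x'$ have density
$$1+\frac{xx'}{16}+\frac{\eta_2(x+x')}{128}+\theta bc\{\chi(x)+\chi(x')\}+bc\{1+\theta(c-b)\}\chi(x)\chi(x').$$
Here we used $\mathbb E_mV^2=bc$ and $\mathbb E_mV^3=bc(c-b)$. For every $\theta$ near $1/4$, choose $b,c$ near $1/4$ with $\theta bc=1/64$ and $c-b=4-1/\theta$. The last two coefficients are then $1/64$ and $1/16$, regardless of $\theta$.

(c) Use the LVs of part (a), each measured by one binary item with logistic curve $P$. The function $\mathbb E[P(\eta_2)\mid\eta_1]$ is bounded and nonconstant, so it is not a polynomial. Hence there is a smooth, compactly supported $h$ with
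$$\mathbb E[h(\eta_1)\eta_1^j]=0\quad(0\le j\le N),\qquad\mathbb E[h(\eta_1)P(\eta_2)]\ne0.$$
Replace the first curve by $P+\varepsilon h$, which is an increasing probability curve for small $\varepsilon$. The marginal response probabilities and the first $N$ posterior moments are unchanged. The probability of two correct responses changes, but it has a positive derivative in $\rho$. By the implicit function theorem, a different $\rho$ restores it, and with it the entire law of the released data. ∎

### Study 3: Parameters That Do Not Affect the Association

Assumption A3 can fail although the item responses identify the model, as when the constructs are independent. The last theorem determines the order of the number of PVs needed without A3. It uses two standard devices: unbiased estimation of a power series (see Lyne et al., 2015) and lower bounds by moment matching (e.g., Cai & Low, 2011).

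**Theorem 4.** *(a) Let $\Theta$ be compact and $\theta^*$ interior. Suppose that, on a neighborhood of $\Theta$, $\kappa^{-1}\le\omega_\theta\le\kappa$ for some $\kappa>1$ and the first three derivatives in $\theta$ are uniformly bounded. Suppose also that the item responses identify $\theta^*$ with $K$ known and that $\mathcal I$ is nonsingular. If $M\ge\kappa^2\log n$, there is an estimator based on the PVs with $\sqrt n(\tilde\theta-\theta^*)\to\mathsf N(0,\mathcal I^{-1})$.*

*(b) There is a model of this kind in which no estimator is $\sqrt n$-consistent uniformly over $\theta$ and $K$ when $M\le(\log n)/7$, even with $\mathcal I$ bounded away from zero.*

*Proof.* (a) Given the responses, the $M$ vectors $X^{(l)}=(X_{1l},\dots,X_{dl})$ are independent. Let $e_j(\theta)$ be the average of $\prod_{l\in B}\{1-\omega_\theta(X^{(l)})/\kappa\}$ over all $j$-element subsets $B$ of the draws. Define
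$$\ell_M(\theta)=-\sum_{j=1}^Me_j(\theta)/j.$$
Its conditional mean is the $M$th partial sum of the series for $\log(p_{[d],\theta}/\kappa)$.

Put $\gamma=1-\kappa^{-2}$. Each product and its first three derivatives are $O(j^3\gamma^j)$. Thus $\ell_M$ and these derivatives are bounded uniformly in $M$, and their conditional biases are $O(M^3\gamma^M)=o(n^{-1/2})$. A U-statistic of order $j$ has variance at most $j/M$ times that of its kernel (Hoeffding, 1948). Summing over $j$, the conditional standard deviations are $O(M^{-1/2})$.

Up to an additive constant, the sample mean of $\ell_M$ and its Hessian therefore have the same uniform limits as those of the item-level log-likelihood. The gradients at $\theta^*$ differ by $o_p(n^{-1/2})$. The maximizer $\tilde\theta$ is consistent, and a Taylor expansion gives its limit law.

(b) It suffices to take $M=\lfloor(\log n)/7\rfloor$. Modify the example in Proposition 2(b) by setting $\omega_\theta=1+\theta\chi(\eta_1)$ and $U=0$, and let $V$ range over $[-1/2,1/2]$. The law of $M$ PVs depends only on the first $M$ moments of the true law $\lambda$ of $V$. A given $\lambda$ arises at parameter $\theta$ whenever
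$$\Psi_\lambda(\theta):=\int\frac{v}{1+\theta v}\,\lambda(dv)=0,$$
because $m(dv)=\lambda(dv)/(1+\theta v)$ is then a centered probability measure.

Let $\lambda_0$ have density $1+v/4$, so that the root is $\theta_0=1/4$. Put $N=M+1$, and let $\lambda_1$ have density $1+v/4+P_N(2v)/2$, where $P_N$ is the Legendre polynomial. Both densities are at least $3/8$, and their first $M$ moments agree. Rodrigues' formula gives
$$|\Psi_{\lambda_1}(1/4)|=8\cdot2^{-N}\int_{-1}^1\frac{(1-z^2)^N}{(8+z)^{N+1}}\,dz.$$
This tends to zero. Restricting the integral to $|z|\le1/2$ shows that it is at least $(8/9)24^{-N}$.

On $\Theta$, the quantity $-\Psi_\lambda'(\theta)=\int v^2(1+\theta v)^{-2}\,d\lambda$ lies between a positive constant and 1 for both laws. At the root it equals $\mathcal I$. For large $n$, $\Psi_{\lambda_1}$ thus has a root $\theta_1\in\Theta$ with $|\theta_1-\theta_0|\ge(8/9)24^{-N}$. The two models give identical laws of the released data, while $\sqrt n|\theta_1-\theta_0|\to\infty$ because $(\log24)/7<1/2$. ∎

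## Discussion

We have shown that latent regressions can be estimated at the parametric rate without item responses or a measurement model. One PV supplies a weight, and two more detect any discrepancy in the association among the tests. Records from different respondents supply the information that the method of Liu et al. (2026) obtains by simulation.

There are two implications. For score providers, a few posterior draws support inferences that a posterior mean and standard error do not, unless the measurement model is also specified. For analysts, the bias caused by separate scoring or a wrong prior can be corrected from the released file. The tests need not be long, and the number of PVs need not grow with the sample.

Several limitations remain. First, the provider's posteriors are assumed to use the true measurement model. Errors in item calibration and violations of independence between tests given the LVs are not covered. Second, the priors must be known and not much narrower than the population distributions. For example, a normal prior does not satisfy A1 for an outcome generated by a latent interaction, whose tails are heavier. Third, for priors that depend on continuous background variables, we have given only the estimating equation in Remark 2. Fourth, the results are asymptotic, and no simulations are reported. The choice of functions $\psi_j$ in finite samples and the exact efficiency bound for fixed $M$ remain open.
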